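# A SHORT PROOF OF WU'S THEOREM ON ADAPTIVE ESTIMATES OF INTEGRATED SQUARED DENSITY DERIVATIVES

Claude

*Autonomous unpublished manuscript*

Wu (1995) estimated $\theta_k=\int\{f^{(k)}(x)\}^2\,dx$ by truncating the sample characteristic function at a frequency chosen by cross-validation. When the characteristic function of the density $f$ is $O(|\lambda|^{-p})$ with $p>k+1/2$, Wu's theorem gives a rate of convergence, and for $p>2k+1$ it gives asymptotic normality with the efficient variance. We give a short proof of the whole theorem under its original assumptions. One second-moment bound and one averaging inequality show that, with high probability, the noise stays below a fixed fraction of the penalty at all large cutoffs. The triangle inequality then reduces the estimation error to an average of independent variables. No cumulants, frequency blocks or preliminary rate for the selected cutoff are needed. The argument also removes the logarithm from Wu's bound at $p=2k+1$, and extends asymptotic normality to densities in the $L^2$ Sobolev space of order $2k+1/2$.

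*AMS subject classifications.* Primary 62G05; secondary 62G20.

*Key words and phrases.* Density derivative, sample characteristic function, cutoff frequency, cross-validation, quadratic functional, asymptotic normality.

## 1. Introduction and motivation

Suppose that $X_1,\dots,X_n$ are independent real observations with density $f$ and characteristic function $\phi$. For a fixed integer $k\ge0$, the quantity to be estimated is

$$\theta_k=\int_{-\infty}^{\infty}\{f^{(k)}(x)\}^2\,dx. \tag{1.1}$$

Its frequency-domain form is

$$\theta_k=(2\pi)^{-1}\int_{-\infty}^{\infty}\lambda^{2k}|\phi(\lambda)|^2\,d\lambda. \tag{1.2}$$

Hall and Marron (1987), Bickel and Ritov (1988) and Jones and Sheather (1991) constructed kernel estimates that are efficient for smooth $f$, provided that the bandwidth suits the smoothness. Building on Chiu (1991, 1992), Wu (1995) considered

$$\tilde\theta_k(\Lambda)=(2\pi)^{-1}\int_{-\Lambda}^{\Lambda}\lambda^{2k}|\tilde\phi(\lambda)|^2\,d\lambda,\qquad \tilde\phi(\lambda)=n^{-1}\sum_{j=1}^n e^{i\lambda X_j}, \tag{1.3}$$

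and let the data choose $\Lambda$ from the whole half-line. Wu's assumption was the following.

**CONDITION (A).** Identity (1.2) is valid, and $|\phi(\lambda)|=O(|\lambda|^{-p})$ as $|\lambda|\to\infty$, where $0<p<\infty$.

Wu's proof starts from formulas for the cumulants of $\tilde\phi$ up to order four and a bound for those of every order. From these it estimates the variances of the linear and quadratic parts of (1.3) and their covariance. It then sums Chebyshev bounds over a tuned geometric sequence of frequency blocks, to show that the selected cutoff is $O_p(n^{1/(2p)})$. Normality is obtained by the method of cumulants.

We know of no other proof of this theorem. Wu (1997) and Wu and Tsai (2004) developed related methods for bandwidth selection. Laurent and Massart (2000), in a Gaussian model, and Laurent (2005) and Giné and Nickl (2008), for $\theta_0$, obtained adaptive estimates that also cover lower smoothness. Their estimates and selection rules differ from Wu's, and their proofs use exponential inequalities.

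Our proof separates the probability from the selection rule. The probabilistic step (Lemma 2.1) concerns only the noise $\tilde\phi-\phi$. The selection step (Lemma 2.2) is deterministic. Neither involves $p$, which enters only when a nonrandom reference frequency is chosen at the end. The tools are Fourier inversion, Plancherel's identity, elementary inequalities and the classical central limit theorem.

Several ingredients come from earlier work. The comparison with a nonrandom frequency of order $n^{1/(2p)}$, and the expansion of (1.3) there, are Wu's. The second-moment bound is the standard one for a degenerate $U$-statistic [Hoeffding (1948); compare Giné and Nickl (2008), display (7)]. Absorbing noise into a larger penalty is a familiar idea in model selection [Barron, Birgé and Massart (1999); Lerasle (2012)]. The averaging step is a continuous relative of the strong-law criteria of Davenport, Erdős and LeVeque (1963) and Lyons (1988). Like Etemadi (1983) and Wu's block argument, it exploits monotonicity.

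Section 2 defines the procedure and states the two lemmas, the theorem and two refinements. Section 3 contains all the proofs. Since the estimate is unchanged, we refer to Wu (1995) for simulations.

## 2. The procedure and the theoretical results

Wu's estimate is $\tilde\theta_k(\hat\Lambda_k)$, where $\hat\Lambda_k$ minimizes

$$\mathrm{SCV}_k(\Lambda)=\frac{4\Lambda^{2k+1}}{(n+1)(2k+1)}-\int_{-\Lambda}^{\Lambda}\lambda^{2k}|\tilde\phi(\lambda)|^2\,d\lambda,\qquad \Lambda>0. \tag{2.1}$$

Any measurable choice of minimizer is allowed. Existence is checked in Remark 2.1.

### 2.1. The rationale of the proof

Put $a=2k+1$, $\tilde\phi_d=\tilde\phi-\phi$ and $d\mu=(2\pi)^{-1}\lambda^{2k}\,d\lambda$, and write

$$\langle v,w\rangle_t=\int_{-t}^{t}v\,\overline w\,d\mu,\qquad \|v\|_t^2=\langle v,v\rangle_t.$$

All functions to which we apply this notation satisfy $v(-\lambda)=\overline{v(\lambda)}$, so the inner products are real. Define the mass, the penalty and the tail by

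$$m(t)=\|1\|_t^2=\frac{t^a}{\pi a},\qquad q(t)=\frac{2m(t)}{n+1},\qquad h(t)=\int_{|\lambda|>t}|\phi|^2\,d\mu.$$

Then

$$\tilde\theta_k(t)=\|\tilde\phi\|_t^2,\qquad (2\pi)^{-1}\mathrm{SCV}_k(t)=q(t)-\tilde\theta_k(t). \tag{2.2}$$

The noise $\|\tilde\phi_d\|_t^2$ has mean at most $m(t)/n$, which is about half the penalty. This suggests considering the event

$$G_u=\bigl\{\|\tilde\phi_d\|_t\le0.9\sqrt{q(t)}\ \text{ for all }t\ge u\bigr\}. \tag{2.3}$$

Throughout, $M$ denotes a finite constant that depends only on $k$ and $f$ and may change from line to line.

**LEMMA 2.1.** *Suppose that* (1.2) *holds and $\theta_k<\infty$. Then $P(G_u)\ge1-Mu^{-1/2}$ for all $n\ge13$ and $u\ge1$.*

**REMARK 2.1.** On $G_u$ we have $\|\tilde\phi\|_t\le\sqrt{\theta_k}+0.9\sqrt{q(t)}$ for $t\ge u$, so $\mathrm{SCV}_k(t)\to\infty$ as $t\to\infty$. The score is continuous and vanishes at $0$. It is negative for small $t>0$, because $|\tilde\phi(0)|^2=1>2/(n+1)$. Letting $u\to\infty$ in Lemma 2.1 shows that a minimizer in $(0,\infty)$ exists almost surely for each $n\ge13$.

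### 2.2. The main theoretical results

On $G_u$, the error of the adaptive estimate is close to twice the linear statistic $L_u=\langle\tilde\phi_d,\phi\rangle_u$.

**LEMMA 2.2.** *Suppose that* (1.2) *holds and $\theta_k<\infty$, and let $u>0$. On $G_u$,*

$$\bigl|\tilde\theta_k(\hat\Lambda_k)-\theta_k-2L_u\bigr|\le200\{q(u)+h(u)\}. \tag{2.4}$$

Taking $u=n^{1/(2p)}$ leads to Theorem 2.1 of Wu (1995).

**THEOREM 2.1 (Wu).** *Let Condition* (A) *hold with $p>k+1/2$.*

(i) *For $p\le 2k+1$,*

$$\tilde\theta_k(\hat\Lambda_k)-\theta_k=\begin{cases}O_p\bigl(n^{-1+(2k+1)/(2p)}\bigr),& p<2k+1,\\[2pt] O_p\bigl(n^{-1/2}\log n\bigr),& p=2k+1.\end{cases}$$

(ii) *For $p>2k+1$,*

$$\sqrt n\,\{\tilde\theta_k(\hat\Lambda_k)-\theta_k\}\to N\bigl(0,\,4\operatorname{Var}f^{(2k)}(X_1)\bigr)\quad\text{in law}.$$

### 2.3. Two refinements

The lemmas assume no pointwise rate of decay for $\phi$, so a finer bound on $L_u$ gives more. The following is not used in the proof of the theorem.

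**COROLLARY 2.1.** (i) *Under Condition* (A) *with $p=2k+1$, we have $\tilde\theta_k(\hat\Lambda_k)-\theta_k=O_p(n^{-1/2})$.*

(ii) *If* (1.2) *holds and $\int|\lambda|^{4k+1}|\phi(\lambda)|^2\,d\lambda<\infty$, then the conclusion of Theorem* 2.1(ii) *holds, with $f^{(2k)}$ understood as a weak derivative.*

## 3. Proofs

We drop the subscript $k$ from $\tilde\theta_k$ and $\hat\Lambda_k$.

**PROOF OF LEMMA 2.1.** Let $\xi_j(\lambda)=e^{i\lambda X_j}-\phi(\lambda)$, and write

$$Y(t)=n\|\tilde\phi_d\|_t^2=\frac1n\sum_{j=1}^n\|\xi_j\|_t^2+W(t),\qquad W(t)=\frac2n\sum_{j<l}\langle\xi_j,\xi_l\rangle_t. \tag{3.1}$$

For $j\ne l$, the variable $\langle\xi_j,\xi_l\rangle_t$ has conditional mean zero given $X_j$, and also given $X_l$. Hence the terms of $W(t)$ are orthogonal. Put $K_t(x)=\int_{-t}^te^{i\lambda x}\,d\mu$. Then $K_t(X_1-X_2)=\langle\xi_1+\phi,\xi_2+\phi\rangle_t$ is the sum of $\langle\xi_1,\xi_2\rangle_t$ and terms involving at most one observation, which are orthogonal to it.

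Since $|\phi|\le1$ and $\theta_k<\infty$, we have $\phi\in L^2$, and so $\theta_0=\int f^2<\infty$. The density $\int f(x+y)f(y)\,dy$ of $X_1-X_2$ is at most $\theta_0$ by the Cauchy–Schwarz inequality. These facts and Plancherel's identity give

$$EW^2(t)\le2E\langle\xi_1,\xi_2\rangle_t^2\le2EK_t^2(X_1-X_2)\le2\theta_0\int K_t^2(x)\,dx=\frac{\theta_0}{\pi}\int_{-t}^t\lambda^{4k}\,d\lambda. \tag{3.2}$$

Thus $E|W(t)|\le Mm(t)t^{-1/2}$. Also $\|\xi_j\|_t\le\sqrt{m(t)}+\sqrt{\theta_k}$. By (3.1), the relative excess $Z(t)=\max\{Y(t)/m(t)-1,\,0\}$ therefore satisfies

$$EZ(t)\le2\sqrt{\frac{\theta_k}{m(t)}}+\frac{\theta_k}{m(t)}+\frac{E|W(t)|}{m(t)}\le Mt^{-1/2},\qquad t\ge1. \tag{3.3}$$

Because $Y$ is nondecreasing, $Y(s)$ is at most the average of $Y(t)$ under the probability density $4a(s/t)^{4a}t^{-1}$ on $t>s$. Since $m(t)=(t/s)^am(s)$, we obtain, simultaneously for all $s\ge u$,

$$\frac{Y(s)}{m(s)}\le4a\int_s^\infty\Bigl(\frac st\Bigr)^{3a}\{1+Z(t)\}\frac{dt}t\le\frac43+4a\int_u^\infty Z(t)\frac{dt}t. \tag{3.4}$$

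By (3.3), the last term has mean at most $Mu^{-1/2}$. By Markov's inequality, it is at most $1/6$ outside an event of probability at most $Mu^{-1/2}$. Outside that event, for all $s\ge u$,

$$\|\tilde\phi_d\|_s^2\le\frac{3m(s)}{2n}=\frac{3(n+1)}{4n}\,q(s)\le0.81\,q(s),$$

because $n\ge13$. □

**PROOF OF LEMMA 2.2.** Put $D=\tilde\theta(\hat\Lambda)-\tilde\theta(u)+q(u)$. By (2.2), the inequality $\mathrm{SCV}_k(\hat\Lambda)\le\mathrm{SCV}_k(u)$ says that

$$0\le q(\hat\Lambda)\le D. \tag{3.5}$$

If $\hat\Lambda\le u$, then $D\le q(u)$. If $\hat\Lambda>u$, then $D=q(u)+\int_{u<|\lambda|\le\hat\Lambda}|\phi+\tilde\phi_d|^2\,d\mu$, and the triangle inequality, (2.3) and (3.5) give

$$\sqrt D\le\sqrt{q(u)}+\sqrt{h(u)}+\|\tilde\phi_d\|_{\hat\Lambda}\le\sqrt{q(u)}+\sqrt{h(u)}+0.9\sqrt D.$$

In both cases,

$$0\le D\le200\{q(u)+h(u)\}. \tag{3.6}$$

Expanding $\tilde\theta(u)=\|\phi+\tilde\phi_d\|_u^2$ and using $\|\phi\|_u^2=\theta_k-h(u)$, we find

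$$\tilde\theta(\hat\Lambda)-\theta_k-2L_u=D-\bigl\{q(u)-\|\tilde\phi_d\|_u^2+h(u)\bigr\}.$$

On $G_u$ the expression in braces lies between $0$ and $q(u)+h(u)$. Together with (3.6), this proves (2.4). □

**PROOF OF THEOREM 2.1.** Take $u=n^{1/(2p)}$ and put $r_n=n^{-1+a/(2p)}$. Since $2p>a$, Condition (A) gives $\theta_k<\infty$ and $h(u)=O(u^{a-2p})=O(r_n)$. Also $q(u)=O(r_n)$. The two lemmas yield

$$\tilde\theta(\hat\Lambda)-\theta_k=2L_u+O_p(r_n). \tag{3.7}$$

By its definition,

$$L_u=\frac1n\sum_{j=1}^n\{g_u(X_j)-Eg_u(X_1)\},\qquad g_u(x)=\int_{-u}^ue^{-i\lambda x}\phi(\lambda)\,d\mu, \tag{3.8}$$

where $g_u$ is real and nonrandom. Hence

$$(nEL_u^2)^{1/2}\le\sup_x|g_u(x)|\le\int_{-u}^u|\phi|\,d\mu.$$

If $p<a$, the last integral is $O(u^{a-p})=O(\sqrt n\,r_n)$. If $p=a$, it is $O(\log n)$, and $r_n=n^{-1/2}$. This proves (i).

If $p>a$, then $r_n=o(n^{-1/2})$ and $\int|\phi|\,d\mu<\infty$. By Fourier inversion, $g_u$ converges uniformly to the bounded function $g=(-1)^kf^{(2k)}$. Replacing $g_u$ by $g$ in (3.8) changes $\sqrt n\,L_u$ by a centered variable of variance at most $E(g_u-g)^2(X_1)$, which tends to zero. Now (ii) follows from (3.7) and the central limit theorem for the variables $g(X_j)$. □

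**REMARK 3.1.** With $u=n^{1/(2p)}$, inequalities (3.5) and (3.6) give $q(\hat\Lambda)=O_p(r_n)$, that is, $\hat\Lambda=O_p(n^{1/(2p)})$. This bound, on which the original proof rests, is here a by-product.

**PROOF OF COROLLARY 2.1.** In both cases $\psi(\lambda)=\lambda^{2k}\phi(\lambda)$ belongs to $L^2\cap L^{4/3}$. In case (i) this holds because $\psi(\lambda)=O(|\lambda|^{-1})$. In case (ii) it follows from $\int|\lambda||\psi|^2\,d\lambda<\infty$ and Hölder's inequality:

$$\int_{|\lambda|>1}|\psi|^{4/3}\,d\lambda\le\Bigl(\int|\lambda||\psi|^2\,d\lambda\Bigr)^{2/3}\Bigl(\int_{|\lambda|>1}\lambda^{-2}\,d\lambda\Bigr)^{1/3}.$$

By Plancherel's theorem, $g_u\to g=(-1)^kf^{(2k)}$ in $L^2$ as $u\to\infty$. The Hausdorff–Young inequality states that the Fourier transform is bounded from $L^{4/3}$ to $L^4$ [Folland (1999), Chapter 8], so the convergence also holds in $L^4$. Since $Ev^2(X_1)\le(\theta_0\int v^4)^{1/2}$ for every real $v\in L^4$, we have $Eg^2(X_1)<\infty$ and $E(g_u-g)^2(X_1)\to0$. As in the preceding proof,

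$$\sqrt n\,L_u\to N\bigl(0,\operatorname{Var}g(X_1)\bigr)\quad\text{in law} \tag{3.9}$$

along every nonrandom sequence $u=u_n\to\infty$. With (3.7), this proves (i).

In case (ii), $u^ah(u)\le\int_{|\lambda|>u}|\lambda|^{4k+1}|\phi|^2\,d\lambda\to0$. Fix $\varepsilon>0$ and choose $u$ by $u^a=\varepsilon\sqrt n$. Then $\sqrt n\,\{q(u)+h(u)\}\le\varepsilon$ for all large $n$. By the two lemmas, $\sqrt n\,\{\tilde\theta(\hat\Lambda)-\theta_k\}$ is within $200\varepsilon$ of $2\sqrt n\,L_u$ with probability tending to one. The limit in (3.9) does not depend on $\varepsilon$, so letting $\varepsilon\to0$ proves (ii). □

## REFERENCES

BARRON, A., BIRGÉ, L. and MASSART, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113** 301–413.

BICKEL, P. J. and RITOV, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

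CHIU, S. T. (1991). Bandwidth selection for kernel density estimation. *Ann. Statist.* **19** 1883–1905.

CHIU, S. T. (1992). An automatic bandwidth selector for kernel density estimation. *Biometrika* **79** 771–782.

DAVENPORT, H., ERDŐS, P. and LEVEQUE, W. J. (1963). On Weyl's criterion for uniform distribution. *Michigan Math. J.* **10** 311–314.

ETEMADI, N. (1983). On the laws of large numbers for nonnegative random variables. *J. Multivariate Anal.* **13** 187–193.

FOLLAND, G. B. (1999). *Real Analysis*, 2nd ed. Wiley, New York.

GINÉ, E. and NICKL, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli* **14** 47–61.

HALL, P. and MARRON, J. S. (1987). Estimation of integrated squared density derivatives. *Statist. Probab. Lett.* **6** 109–115.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

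JONES, M. C. and SHEATHER, S. J. (1991). Using non-stochastic terms to advantage in kernel-based estimation of integrated squared density derivatives. *Statist. Probab. Lett.* **11** 511–514.

LAURENT, B. (2005). Adaptive estimation of a quadratic functional of a density by model selection. *ESAIM Probab. Stat.* **9** 1–18.

LAURENT, B. and MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

LERASLE, M. (2012). Optimal model selection in density estimation. *Ann. Inst. H. Poincaré Probab. Statist.* **48** 884–908.

LYONS, R. (1988). Strong laws of large numbers for weakly correlated random variables. *Michigan Math. J.* **35** 353–359.

WU, T.-J. (1995). Adaptive root $n$ estimates of integrated squared density derivatives. *Ann. Statist.* **23** 1474–1495.

WU, T.-J. (1997). Root $n$ bandwidth selectors for kernel estimation of density derivatives. *J. Amer. Statist. Assoc.* **92** 536–547.

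WU, T.-J. and TSAI, M.-H. (2004). Root $n$ bandwidths selectors in multivariate kernel density estimation. *Probab. Theory Related Fields* **129** 537–558.
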